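\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\def\a{\alpha}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{sketch}{\begin{proof}[Proof sketch]}{\end{proof}}

\title{Non-Bossy GSP-Like Auctions Cannot Guarantee\\ Pure Equilibria Without Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With separable click-through-rates, the generalized second price (GSP) auction has an equilibrium without overbidding that reproduces the VCG allocation and payments. Cavallo and Wilkens showed that one natural extension of GSP to non-separable rates loses this guarantee, and asked whether a better extension would keep it. We give a negative answer for an axiomatically defined class. A \emph{GSP-like} auction is deterministic and monotone and charges the minimum bid needed to keep one's slot. It is non-bossy (also when the last bidder withdraws), fills slots from the top, treats identical ads alike, and respects the gain from each promotion up to a fixed factor. The class contains the iterated second price auction and maximum-weight matching with GSP prices. With seven or more slots, there is a market in which every GSP-like auction has an instance with no pure equilibrium at all. If bidders do not overbid, six slots suffice, and with five slots even the best correlated equilibrium can earn an arbitrarily small fraction of VCG revenue. These last two results hold in markets arbitrarily close to separable. For two slots we identify bossiness as the deciding issue. If one bidder's click-ratio exceeds those of two others, no deterministic, monotone, non-bossy auction with minimum-bid prices always has a VCG equilibrium without overbidding. A simple bossy variant of GSP has one whenever the efficient allocation is unique.
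\end{abstract}

%==================================================================
\section{Introduction}

The GSP auction collects one per-click bid from each advertiser, sorts the ads, and charges each winner the least she could have bid while keeping her slot. The standard argument in its favor is due to \citet{eos07} and \citet{varian07}: although GSP is not truthful, it has a pure equilibrium with the allocation and payments of VCG, and nobody needs to bid above her value to sustain it. That argument assumes \emph{separability}, meaning that all ads lose clicks at the same relative rate as they move down the page.

Pages that mix ad formats violate this assumption, and it is then unclear what GSP should even mean. \citet{cw14} proposed selling the slots from best to worst in a sequence of second price auctions. They found that this auction can miss the VCG payments with two slots, and that with three slots the existence of equilibrium is sensitive to tie-breaking. Their first open question was whether some better generalization retains the classical guarantees. There are many candidates. One could compute a maximum-weight matching, weight the slots unequally, rank by an averaged quality score, or tailor a rule to the click-through-rates at hand. A counterexample for one candidate says nothing about the next.

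In this paper we treat the candidates together. We keep the pricing principle of GSP and let the allocation rule be any deterministic rule that satisfies a few conditions (Definition~\ref{def:like}). Bidding more never hurts one's position. A bidder cannot move others without moving herself, and the last bidder moves nobody by leaving. Slots are filled from the top, and identical ads are treated alike. Finally, no bidder's reported gain from taking over a slot exceeds $L$ times its holder's reported value for it. Here $L$ is any constant fixed before the market is chosen; the rule itself may depend on the market. We call these auctions \emph{GSP-like}.

Our main results are two impossibility theorems, each using only two kinds of ads.
\begin{itemize}[itemsep=0pt]
\item \emph{Equilibrium} (Theorem~\ref{the:none}). With seven or more slots, there is a market in which every GSP-like auction has an open set of values with no pure equilibrium, efficient or otherwise. For equilibria without overbidding, six slots suffice and the market can be arbitrarily close to separable.
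\item \emph{Revenue} (Theorem~\ref{the:rev}). With five or more slots and any $\delta>0$, there is a nearly separable market in which every GSP-like auction has an open set of values where each correlated equilibrium without overbidding earns at most $\delta$ times the VCG revenue.
\end{itemize}
Both failures have one cause. A GSP bid selects the bidder's own slot and also sets the prices of the slots above her. Without separability, we show, every GSP-like auction has values for which these two tasks call for bids of different orders of magnitude.

For two slots we need fewer assumptions. The negative result of \citet{cw14} on VCG payments extends, for equilibria without overbidding, to every non-bossy minimum-bid auction (Theorem~\ref{the:two}). If bossiness is allowed, one bid-dependent reserve price restores the VCG equilibrium whenever the efficient allocation is unique (Theorem~\ref{the:reserve}).

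\subsection{Related work}

The closest work is \citet{cw14}. We use their model, and we borrow from their first example the device of two slots that bidders regard as equally good, which forces the two prices to agree. They also recover the VCG result by letting each advertiser bid separately for each slot. We keep one bid per advertiser.

\citet{wcn17} and \citet{wcnt18} argue that a monotone allocation with minimum-bid prices is the right general definition of GSP, and show that these are essentially the truthful auctions for value maximizers. We adopt that definition but keep the quasilinear bidders of the classical analysis. \citet{csw18} compute such prices for maximum-weight matchings, and \citet{cksw17} for rich ads. The latter paper observes that a tiny increase in clicks can bring a large increase in price. Our central lemma shows that no GSP-like allocation rule escapes this effect.

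\citet{bachrach14} show that several specific extensions of GSP to pages with multiple templates have poor equilibrium properties. For ads with different click curves, \citet{elzayn22} bound the price of anarchy of greedy and optimal allocation under GSP and VCG prices. Those results concern particular auctions, whereas ours quantify over allocation rules.

Positive results are known under different assumptions. \citet{afm06} obtain a VCG equilibrium when rates are separable but each advertiser accepts only a prefix of the slots. \citet{abrams07} obtain one for general slot values by ranking and charging per impression, which is a different pricing principle from ours. Non-bossiness is due to \citet{ss81}.

%==================================================================
\section{Preliminaries}\label{sec:prelim}

A \emph{market} consists of $m$ slots and a finite set of advertisers. Advertiser $i$ has a public \emph{curve} of click-through-rates $\a_{i,1}>\dots>\a_{i,m}>0$. The market is \emph{separable} if all curves are proportional. An \emph{instance} is a set of participating advertisers, called bidders, with per-click values $v_i\ge0$. A bidder who holds slot $j$ at per-click price $p$ has utility $\a_{i,j}(v_i-p)$. A bidder with no slot has utility zero.

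An \emph{allocation rule} maps each set of participants and their bids $b_i\ge 0$ to an assignment of bidders to slots. All rules are deterministic and Borel measurable.

\begin{definition}[Minimum-bid auction]
An allocation rule is \emph{monotone} if raising a bid never gives that bidder a worse slot or makes her lose her slot altogether. A \emph{minimum-bid auction} uses a monotone rule and charges each winner, per click, the infimum of the bids that would give her the same slot. It is \emph{non-bossy} if, whenever a bidder changes her bid without changing her own slot (or lack of one), the whole assignment stays the same.
\end{definition}

A price never exceeds the bid, and it depends on the bidder's own bid only through her slot. The \emph{pattern} of an assignment is the list of the winners' curves, from the top slot down.

\begin{definition}[GSP-like auction]\label{def:like}
Let $L\ge1$. A non-bossy minimum-bid auction is \emph{GSP-like with factor $L$} if the following hold whenever there are $n\le m$ participants.
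\begin{enumerate}[label=\textup{(G\arabic*)},itemsep=0pt,leftmargin=3em]
\item The top $n$ slots are filled. If the holder of slot $n$ withdraws, the others keep their slots.
\item Of two bidders with the same curve, one with a strictly higher bid gets the better slot. The pattern depends only on the multiset of (curve, bid) pairs.
\item If $k$ holds slot $j$ and $i$ holds slot $j'>j$, then $(\a_{i,j}-\a_{i,j'})\,b_i\le L\,\a_{k,j}\,b_k$.
\end{enumerate}
\end{definition}

Condition (G3) forbids only gross misallocation: a slot cannot stay with $k$ when someone below reports a gain from it of more than $L$ times its entire value to $k$. We assume neither continuity nor scale invariance, and the rule need not be based on scores. The following proposition is verified in the Appendix, where the tie-breaking rules are specified.

\begin{proposition}\label{prop:ex}
With minimum-bid prices and ties broken by fixed priorities on curves and then names, the following rules are GSP-like.
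\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item The iterated second price auction, which gives each slot $j=1,2,\dots$ to the remaining bidder with the highest $\a_{i,j}b_i$. Here $L=1$.
\item Maximizing $\sum_j\omega_j\a_{i(j),j}b_{i(j)}$, where $i(j)$ holds slot $j$, for any weights $\omega_1\ge\dots\ge\omega_m>0$. Here $L=1$.
\item In markets with all rates in $[\frac14,1]$, ranking by $\beta_ib_i$, where $\beta_i\in[\a_{i,m},\a_{i,1}]$ depends only on the curve. Here $L=16$.
\end{enumerate}
\end{proposition}

We study complete-information equilibria. A \emph{correlated equilibrium} is a distribution over bid profiles under which no bidder gains in expectation by replacing her bid with a measurable function of it. Pure and mixed Nash equilibria are special cases. An equilibrium is \emph{without overbidding} if $b_i\le v_i$ for all $i$ with probability one.

\begin{definition}[VCG result]
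The \emph{VCG result} is a welfare-maximizing allocation in which each bidder pays, per impression, the welfare that the others lose from her presence. A \emph{VCG equilibrium} is a pure equilibrium that realizes the VCG result.
\end{definition}

%==================================================================
\section{Two slots}

With two slots, separability says that all bidders have the same \emph{click-ratio} $\a_{i,1}/\a_{i,2}$. This section does not use (G1)--(G3); in particular, slots may be left empty. We write $(i,k)$ for the assignment of slot 1 to $i$ and slot 2 to $k$.

\subsection{Non-bossy auctions cannot always achieve the VCG result}

In a non-bossy minimum-bid auction, three kinds of change leave the assignment intact. A loser may lower her bid. The holder of slot 1 may raise her bid, or move it to any number above her price. Finally, starting from a pure equilibrium, a loser may move to any bid below her value, since winning with that bid would be a profitable deviation.

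\begin{theorem}[No non-bossy repair]\label{the:two}
Consider two slots and three bidders, one of whom has a strictly higher click-ratio than both others. For every non-bossy minimum-bid auction there are values, with a unique efficient allocation, that admit no VCG equilibrium without overbidding.
\end{theorem}

\begin{proof}
Rescaling each bidder's curve, and inversely her bids and values, we may assume $\a_{i,1}=1$ and $\a_{i,2}=r_i$, where $r_3<r_1,r_2<1$. Suppose that all values with a unique efficient allocation admit a VCG equilibrium without overbidding.

\emph{Step 1: if $x>y>0$, the bids $(x,0,y)$ yield $(1,3)$.} Take $0<a<a'<x$ and values $v_2=r_3a/r_2$, $v_3=a'$, with $v_1$ very large. The unique efficient allocation is $(1,3)$. The VCG price per click is $a$ for bidder 3, and $\max\{v_2,(1-r_3)a'+r_3a\}<x$ for bidder 1. The equilibrium therefore has $b_3\in[a,a']$. Moving $b_1$ to $x$ and then $b_2$ to $0$ preserves the assignment. So the claim holds for a dense set of $y\in(0,x)$. By monotonicity bidder 3 gets slot 2 for all $y\in(0,x)$, and non-bossiness gives the claim.

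\emph{Step 2: if $x>y>0$ and $r_2w>r_3y$, bidder 2 wins a slot at the bids $(x,w,y)$.} Suppose she loses. Lowering her bid to $0$ changes nothing, so bidder 1 holds slot 1 by Step 1. Hence bidder 2 also loses at $(x',w,y)$ for all $x'\ge x$. Now take values $v_2=w$ and $v_3\in(y,r_2w/r_3)$, with $v_1\ge x$ very large. The equilibrium assignment is $(1,2)$. It survives moving $b_3$ to $y$ and then raising $b_1$ to $v_1$. After raising $b_2$ to $w$, bidder 2 still has a slot, a contradiction.

\emph{Step 3.} For any $q\in(r_3,\min\{r_1,r_2\})$, take values
\[ v_1=\frac{1-q}{1-r_1}>1,\qquad v_2\in(q/r_2,\,1),\qquad v_3=1. \]
The allocation $(1,2)$ beats $(2,1)$ because $1-q>(1-r_2)v_2$. It beats $(3,1)$ because $r_2v_2>q$. It beats the rest because $v_1>v_3>v_2$ and $r_2v_2>r_3$. The VCG payments are $1$ for bidder 1 and $\max\{r_3,1-(1-r_1)v_1\}=q$ for bidder 2. The equilibrium thus has $b_1\ge1\ge b_3$ and $b_2\ge q/r_2$.

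Suppose $b_1>b_3$. Let $y=b_3$ if $b_3>0$, and $y=\frac12$ otherwise. The bids $(b_1,b_2,y)$ yield $(1,2)$. Pick $w\in(r_3/r_2,\,q/r_2)$. By Step 2, bidder 2 wins a slot at $(b_1,w,y)$, and by monotonicity it is slot 2. The assignment is therefore still $(1,2)$, and it remains so when the loser returns to $b_3$. Then bidder 2's equilibrium payment is at most $r_2w<q$, a contradiction.

Hence $b_1=b_3=1$, and $q/r_2$ is the infimum of the bids $w$ that win slot 2 at $(1,w,1)$. That infimum does not depend on $q$, yet $q$ was arbitrary in an interval.
\end{proof}

\subsection{An auction with a reserve price}

In Step 3, the VCG price of slot 2 depends on the value of the bidder in slot 1. This suggests letting her bid influence the sale of slot 2. Write $\Delta_i=\a_{i,1}-\a_{i,2}$, and let a maximum over an empty set be zero.

\begin{definition}[Externality-reserve auction]
With ties broken by a fixed priority:
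\begin{enumerate}[itemsep=0pt]
\item Slot 1 goes to the bidder $t$ with the highest $\a_{t,1}b_t$. Per impression, she pays the second-highest such score.
\item Let $i\neq t$ have the highest $\a_{i,2}b_i$, and set $R=\max_{k\ne i,t}\a_{k,1}b_k-\Delta_tb_t$. If $\a_{i,2}b_i\ge R$, then $i$ gets slot 2 and pays $\max\{R,\max_{k\ne i,t}\a_{k,2}b_k\}$ per impression. Otherwise slot 2 stays empty.
\end{enumerate}
\end{definition}

\begin{theorem}[A bossy repair]\label{the:reserve}
The externality-reserve auction is a minimum-bid auction, and it coincides with GSP in separable two-slot markets. In every two-slot instance with at least two bidders and a unique efficient allocation, it has a VCG equilibrium without overbidding.
\end{theorem}

\begin{proof}
As long as a bidder does not win slot 1, neither its winner nor the reserve she faces depends on her bid. So the rule is monotone and the payments are minimum-bid payments. Under separability $\Delta_tb_t\ge\Delta_kb_k$ for all $k$, so $R\le\max_{k\ne i,t}\a_{k,2}b_k$ and the reserve has no effect.

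Let $(1,2)$ be the efficient allocation, and let $A_j=\max_{k\ne1,2}\a_{k,j}v_k$. Efficiency gives $\Delta_2v_2\le\Delta_1v_1$, and the VCG payments are
\[ p_1=\max\{A_1,\;A_2+\Delta_2v_2\},\qquad p_2=\max\{A_2,\;A_1-\Delta_1v_1\}. \]
By uniqueness, the VCG utilities $u_i=\a_{i,i}v_i-p_i$ of the two winners are positive. Let everyone bid truthfully except bidder 2, who bids $b_2=v_2-u_2/\a_{2,1}$, as in the classical equilibrium. Then $\a_{2,1}b_2=p_2+\Delta_2v_2$, so
\[ \max\{A_1,\a_{2,1}b_2\}=p_1<\a_{1,1}v_1\qquad\text{and}\qquad \a_{2,2}b_2>\a_{2,2}v_2-u_2=p_2. \]
These bids therefore realize the VCG result.

At VCG prices no bidder prefers another slot, or no slot, to her own outcome \citep{leonard83}. It thus suffices to show that a bidder who moves to slot $j$ pays at least $p_j$. Moving to slot 1 costs $\a_{1,1}v_1>p_1$. A loser who moves to slot 2 pays at least $\a_{2,2}b_2>p_2$. So does bidder 1, if she moves to slot 2 and a former loser takes slot 1. If bidder 2 takes slot 1 instead, bidder 1 pays $\max\{A_2,A_1-\Delta_2b_2\}$, which is at least $p_2$ because $\Delta_2b_2\le\Delta_1v_1$.
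\end{proof}

%==================================================================
\section{Five or more slots}\label{sec:many}

Theorem~\ref{the:two} concerns exact VCG payments. It leaves open that some GSP-like auction might always come close, or at least always have a pure equilibrium. We now rule out both.

\subsection{A market with two kinds of ads}

Fix $L\ge1$ and $m$, and choose positive parameters, in this order, with
\begin{equation}\label{eq:par}
\eta\le\frac1{4m},\qquad \gamma\le\frac\eta{32},\qquad c=\frac{\eta\gamma^2}L,\qquad \lambda<\frac c{12},\qquad \kappa=\lambda^4,\qquad B=2+\frac{4L}{\lambda^5\gamma^2}.
\end{equation}
The market has three \emph{flat} and four \emph{sloped} advertisers, with the curves in Table~\ref{tab}. From the top, the page has an optional \emph{banner}, then $h\in\{1,2\}$ \emph{premium} slots, and then at least four \emph{ordinary} slots. Premium rates lie in $[\frac34,1]$ and ordinary rates in $[\frac14,\frac12]$. Without the banner, the two curves agree to within a factor $1+4m\eta$ in every slot. With the banner, dividing all rates by $B$ turns them into probabilities and affects nothing below.

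\begin{table}[h]
\centering\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|cc|cccc}
 & banner & \multicolumn{2}{c|}{premium} & \multicolumn{4}{c}{ordinary}\\ \hline
flat & $2$ & $1$ & $1-\kappa$ & $\frac12$ & $\frac12-\kappa$ & $\frac12-2\kappa$ & $\cdots$\\
sloped & $B$ & $1$ & $1-\kappa$ & $\frac12$ & $\frac12-\eta$ & $\frac12-2\eta$ & $\cdots$
\end{tabular}
\caption{The two curves. The column $1-\kappa$ is omitted when $h=1$.}\label{tab}
\end{table}

Our instances have $h+1$ flat bidders with high values. They have $s\in\{2,3\}$ sloped bidders with low values, plus one more if there is a banner. An outcome is \emph{standard} if flat bidders hold the premium slots and a sloped bidder holds the banner, if any. The ordinary slots then contain $s$ sloped bidders and one flat bidder, whom we call the \emph{challenger}.

To see the idea, consider the iterated second price auction. The challenger would gain a great deal from a premium slot, so her bid ought to set a high premium price. But a high bid also wins her the first ordinary slot. She hardly prefers that slot to the last one, which is free. She therefore bids low, and the premium price collapses. Another auction could make it harder for her to pass the sloped bidders, so that she can bid more while staying below them. With minimum-bid prices, however, this also makes passing them more expensive, and the problem returns at a higher value.

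From now on, fix a GSP-like auction with factor $L$ for this market. We record three facts.
\begin{enumerate}[label=(F\arabic*),itemsep=0pt,leftmargin=3em]
\item A bidder in an ordinary slot bids at most $4L$ times the bid of any premium holder. This follows from (G3).
\item A bidder's per-click price is at least the bid of any lower-placed bidder with the same curve. Indeed, bidding less would reverse their order by (G2), and so would change her slot by non-bossiness.
\item In our instances, a flat bidder with value $v$ gets utility at least $(\frac12-3\kappa)v$ by bidding zero. This follows from (G1).
\end{enumerate}

\subsection{The challenger holds out}\label{sec:hold}

We first show that competition keeps the sloped bids away from zero.

\begin{lemma}\label{lem:sloped}
Suppose all sloped values lie in $[u/2,u]$, where $u>0$. Let $E$ be the event that some sloped bidder in an ordinary slot is placed below a sloped bidder who bids less than $\gamma u$. In any pure equilibrium, and in any correlated equilibrium without overbidding, $\Pr[E]\le16\gamma/\eta\le\frac12$. In particular, $E$ does not occur in a pure equilibrium.
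\end{lemma}

\begin{proof}
Let $E_i$ be the event that sloped bidder $i$ is the lower member of such a pair. Consider her deviation from $b_i$ to $\max\{b_i,\gamma u\}$. If her slot is unchanged, so is her utility. Otherwise her rate rises from some $a\le1$ to some $a'>a$, and her utility changes by at least
\[ a'(v_i-\gamma u)-av_i\;\ge\;(a'-a)\,u/4-\gamma u. \]
On $E_i$ the deviation reverses the order of the pair, by (G2). By non-bossiness her slot then changes, so $a'-a\ge\eta$. Equilibrium requires $\Pr[E_i]\,\eta u/4\le\gamma u$. Summing over at most four sloped bidders gives the bound.
\end{proof}

Next, the ordinary slots can be studied apart from the rest of the page. Let $z$ denote the challenger's bid and $y=(y_1\ge\dots\ge y_s)$ the sloped bids in the ordinary slots.

\begin{lemma}\label{lem:lead}
There is a relation ``$z$ leads $y$,'' defined for all $z\ge0$ and all pairs and triples $y$, such that in every standard outcome the challenger holds the first ordinary slot if and only if $z$ leads $y$. Moreover:
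\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item If $z$ leads $y$, then $z\ge\eta y_1/L$.
\item If $z>Ly_1/\kappa$, then $z$ leads $y$.
\item If $z$ leads $(y_1,y_2,y_3)$, then every $z'\ge z$ leads every pair $(y_1',y_2')$ with $y_1'\le y_2$.
\item A challenger in the first ordinary slot pays at least $\inf\{z':z'\text{ leads }y\}$ per click.
\end{enumerate}
\end{lemma}

\begin{sketch}
The bids above the ordinary slots can be raised, from the top down, to canonical large numbers without moving anyone. So they do not affect the pattern below. Parts (a) and (b) follow from (G3), part (c) from withdrawing the last bidder, and part (d) from non-bossiness. The full proof is in the Appendix.
\end{sketch}

The bid needed to lead may vary erratically with $y$ between the bounds in (a) and (b). The next lemma shows that it cannot do so in a way that helps for both $s=2$ and $s=3$.

\begin{lemma}[Hold-out lemma]\label{lem:hold}
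There are $s\in\{2,3\}$, $u\in\{\gamma,1\}$ and $V\in\{\lambda^{-3},\lambda^{-5}\}$ with the following property. Consider any standard outcome whose $s$ ordinary sloped bids satisfy $y_1\le u$ and $y_{s-1}\ge\gamma u$. If the challenger bids more than $L\lambda V$, then she holds the first ordinary slot and pays at least $c\lambda^3V$ per click.
\end{lemma}

\begin{proof}
First suppose that no $z<\lambda^{-2}$ leads any triple with $y_1\le1$ and $y_2\ge\gamma$. Take $s=3$, $u=1$ and $V=\lambda^{-5}$. A bid above $L\lambda V=L/\kappa$ leads, by Lemma~\ref{lem:lead}(b). By part (d), the price is at least $\lambda^{-2}=\lambda^3V\ge c\lambda^3V$.

Otherwise some $z<\lambda^{-2}$ leads such a triple. Take $s=2$, $u=\gamma$ and $V=\lambda^{-3}$. A bid above $L\lambda V=L\lambda^{-2}$ exceeds $z$, so by part (c) it leads every pair with $y_1\le\gamma$. Since $y_1\ge\gamma^2$, parts (a) and (d) show that the price is at least $\eta\gamma^2/L=c\lambda^3V$.
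\end{proof}

For a challenger with value about $V$, the first ordinary slot is worth only $O(\lambda^4V)$ more than the last, and it costs $\Omega(c\lambda^3V)$. She will therefore keep her bid to an $O(L\lambda)$ fraction of her value.

\subsection{Revenue}

\begin{theorem}[No revenue guarantee]\label{the:rev}
For all $L\ge1$, $m\ge5$ and $\epsilon,\delta\in(0,1)$, there is an $m$-slot market with two curves, within a factor $1+\epsilon$ of each other in every slot, that has the following property. For every GSP-like auction with factor $L$ there are a set of participants and a nonempty open set of values for which every correlated equilibrium without overbidding has expected revenue at most $\delta$ times the (positive) VCG revenue.
\end{theorem}

\begin{proof}
Use $h=1$, no banner, and $\eta=\epsilon/(4m)$. The parameters $\gamma$ and $\lambda$ are fixed at the end, independently of the auction. Take $s,u,V$ from Lemma~\ref{lem:hold}, and let $W=24LV/\kappa$. The participants are $s$ sloped bidders with values in $[u/2,u]$, and two flat bidders $H$ and $K$ with $v_H\in[W,2W]$ and $v_K\in[V,2V]$. The efficient allocation gives $H$ the premium slot. Without $H$, bidder $K$ could move there and gain at least $V/2$. So the VCG revenue is at least $V/2$.

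Fix a correlated equilibrium without overbidding. All bids other than $H$'s are at most $2V$. By (F1), bidding $12LV$ secures the premium slot for $H$, with utility at least $v_H-12LV$. Any other slot gives her at most $v_H/2$. Hence she misses the premium slot with probability at most $24LV/v_H\le\kappa$.

Let $D$ be the event that $H$ holds the premium slot, the event $E$ of Lemma~\ref{lem:sloped} does not occur, and $b_K>L\lambda V$. Suppose $K$ replaces every bid above $L\lambda V$ by zero. When $H$ misses the premium slot, $K$ loses at most $2V$. Otherwise she loses at most $3\kappa v_K\le6\kappa V$ in value, by (F3). On $D$ she also saves a payment of at least $c\lambda^3V/2$, by Lemma~\ref{lem:hold}. Equilibrium requires $\Pr[D]\,c\lambda^3V/2\le8\kappa V$, so $\Pr[D]\le16\lambda/c$. Therefore
\[ \Pr[b_K>L\lambda V]\;\le\;\kappa+\frac{16\gamma}\eta+\frac{16\lambda}c. \]

Let $M$ be the highest bid other than $H$'s. By (F1), any bid above $4LM$ wins $H$ the premium slot, so she pays at most $4LM$ wherever she is placed. Each of the at most four other bidders pays at most $M$. We always have $M\le2V$. When $b_K\le L\lambda V$ we have $M\le L\lambda V$, since sloped bids are at most $1$. The ratio of expected revenue to VCG revenue is thus at most
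\[ 2(4L+4)\left(L\lambda+2\lambda^4+\frac{32\gamma}\eta+\frac{32\lambda}c\right). \]
Choosing first $\gamma$ and then $\lambda$ small enough makes this less than $\delta$.
\end{proof}

\subsection{Absence of equilibrium}

With two premium slots, the collapse of the price destroys equilibrium. Both premium holders must bid high to keep the challenger out. The first then pays the second's high bid, while the second gets an almost identical slot cheaply. If overbidding is allowed, a sloped bidder might prop up the second price. The banner prevents this by drawing the highest sloped bid away.

\begin{theorem}[No pure equilibrium]\label{the:none}
Let $L\ge1$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item For all $m\ge6$ and $\epsilon\in(0,1)$, there is an $m$-slot market with two curves, within a factor $1+\epsilon$ of each other in every slot, in which every GSP-like auction with factor $L$ has an instance with no pure equilibrium without overbidding.
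\item For all $m\ge7$, there is an $m$-slot market with two curves in which every GSP-like auction with factor $L$ has an instance with no pure equilibrium, even if overbidding is allowed.
\end{enumerate}
In both cases the failure occurs on a nonempty open set of values for the participants.
\end{theorem}

\begin{proof}
Use $h=2$ and parameters satisfying \eqref{eq:par}. For (a), omit the banner and take $\eta=\epsilon/(4m)$. For (b), include the banner. Take $s,u,V$ from Lemma~\ref{lem:hold}. The three flat bidders have values in $[V,2V]$. There are $s$ sloped bidders in (a) and $s+1$ in (b), with values in $[u/2,u]$. Since $\lambda<1/(12L)$, we have $V/8>16L^3$, $V/8>L\lambda V$ and $\kappa<1/16$.

Suppose $b$ is a pure equilibrium, without overbidding in case (a). No bidder's per-click price exceeds her value, since she could bid zero.

\medskip\noindent
\emph{Step 1: controlling the sloped bids.} We claim that a sloped bidder holds the banner, if there is one, that all other sloped bids are at most $u$, and that
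\begin{quote}
$(*)$\quad at $b$, and after any one flat bidder deviates to a bid of at most $V$, every sloped bidder outside the banner has a bid of at most $4L^2$.
\end{quote}
In case (a) this is immediate.

In case (b), suppose a flat bidder holds the banner. There are at least three sloped bidders, so the lowest is in an ordinary slot. By Lemma~\ref{lem:sloped}, the highest bids at least $\gamma u\ge\gamma^2$. By (G3), any flat bid that wins the banner is then at least $(B-1)\gamma^2/(2L)>2V$. So the banner's price exceeds its holder's value, which is impossible.

Thus a sloped bidder $g$ holds the banner, at a price of at most $u\le1$. By (F2), the other sloped bids are at most $u$. By (G3), every flat bid is at most $LB$ times any bid with which $g$ wins the banner, and hence at most $LB$. As $V\le LB$, this bound survives the deviations in $(*)$. If such a deviation hands the banner to another sloped bidder, then $b_g\le1$ by (G2). If it hands the banner to a flat bidder, then (G3) gives $(B-1)b_g\le2L\cdot LB$, so $b_g\le4L^2$. This proves $(*)$.

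\medskip\noindent
\emph{Step 2: a flat bidder who deviates to a bid $t\in[V/8,V]$ exceeding another flat bid gets a premium slot or the banner.} Suppose she gets an ordinary slot. By (F1), both premium holders bid at least $t/(4L)>4L^2$. By $(*)$ they are the other two flat bidders. One of them bids less than $t$, contradicting (G2).

\medskip\noindent
\emph{Step 3: the outcome is standard and the premium bids are high.} Let $K$ be the lowest-placed flat bidder. She is in an ordinary slot, so her utility is at most $v_K/2$. If another flat bid were below $V/4$, then by Step 2 she could bid $V/4$ and obtain at least $\frac34(v_K-V/4)\ge\frac9{16}v_K$. So the other two flat bidders bid at least $V/4$. If either were in an ordinary slot, some premium slot would have a sloped holder, contradicting (F1) and $(*)$. The outcome is therefore standard, with challenger $K$.

\medskip\noindent
\emph{Step 4: the challenger bids low.} By Step 1 and Lemma~\ref{lem:sloped}, the ordinary sloped bids satisfy the hypothesis of Lemma~\ref{lem:hold}. If $b_K>L\lambda V$, then $K$'s utility is at most $(v_K-c\lambda^3V)/2$. By (F3), bidding zero gives her at least $v_K/2-6\lambda^4V$, which is larger because $\lambda<c/12$. Hence $b_K\le L\lambda V<V/8$.

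\medskip\noindent
\emph{Step 5: a profitable deviation.} Let $H$ hold the first premium slot. By (F2) and Step 3, her utility is at most $v_H-V/4$. By Steps 2 and 4, bidding $V/8$ gives her at least
\[ (1-\kappa)(v_H-V/8)\;\ge\;v_H-V/8-2\kappa V\;>\;v_H-V/4. \]
So $b$ is not an equilibrium.
\end{proof}

By Proposition~\ref{prop:ex}, Theorems~\ref{the:rev} and~\ref{the:none} apply to the iterated second price auction and to maximum-weight matching, with or without slot weights. The markets without a banner have all rates in $[\frac14,1]$, so Theorems~\ref{the:rev} and~\ref{the:none}(a) also apply to the ranking rules in part (iii) of that proposition.

%==================================================================
\section{Conclusion}

The difficulties that \citet{cw14} found in the iterated second price auction cannot be removed by choosing another GSP-like rule. On pages with seven or more slots, no such rule with a fixed factor $L$ guarantees a pure equilibrium in every market. With five or more slots and no overbidding, none guarantees a constant fraction of VCG revenue, even arbitrarily close to separability. A designer who wants the classical guarantees for quasilinear bidders must give up one of the features we assumed. VCG gives up minimum-bid prices, and expressive bidding gives up the single bid. Our two-slot auction keeps both, but it is bossy and may withhold a slot. Several questions remain.

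\begin{itemize}[itemsep=0pt]
\item Does the externality-reserve auction have a natural extension to any number of slots?
\item Can randomized allocation rules avoid the revenue loss of Theorem~\ref{the:rev}?
\item If (G3) is dropped, can a non-bossy minimum-bid auction always have a pure equilibrium with a constant fraction of the optimal welfare?
\end{itemize}

%==================================================================
\section*{Appendix}

\subsection*{Proofs for Section~\ref{sec:prelim}}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
Fix an order on curves and an order on names. In (i) and (iii), break ties by curve and then by name. In (ii), consider the optimal assignments that fill the top $\min\{n,m\}$ slots. Among them choose the lexicographically first pattern, and then the lexicographically first list of names.

(i) A higher bid can only make a bidder win earlier. If she wins the same slot under two bids, the earlier slots go to the same rivals and the later slots are sold without her. If she loses under both, she affects no slot. This gives monotonicity and non-bossiness. Conditions (G1) and (G2) are immediate. If $k$ holds slot $j$ above $i$, then $\a_{i,j}b_i\le\a_{k,j}b_k$, which gives (G3).

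(ii) Suppose bids $b_i<b_i'$ give $i$ the weighted rates $x$ and $x'$. Adding the two optimality inequalities gives $(x'-x)(b_i'-b_i)\ge0$. Since $\omega_j\a_{i,j}$ strictly decreases in $j$, the rule is monotone. The ranking of the assignments that put $i$ in a given position does not depend on $b_i$. When that position is last, it agrees with the ranking used in her absence. This gives non-bossiness and (G1). Swapping two identical ads that are out of bid order strictly increases the objective, and the set of optimal patterns does not depend on names. This gives (G2). Finally, swapping $k$ in slot $j$ with $i$ in slot $j'>j$ does not increase the objective, so
\[ \omega_j\a_{k,j}b_k\;\ge\;(\omega_j\a_{i,j}-\omega_{j'}\a_{i,j'})\,b_i\;\ge\;\omega_j(\a_{i,j}-\a_{i,j'})\,b_i. \]

(iii) Everything except (G3) follows as in (i). If $k$ holds slot $j$ above $i$, then $b_i\le4b_k\le16\,\a_{k,j}b_k$, which gives (G3).
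\end{proof}

\subsection*{Proofs for Section~\ref{sec:hold}}

\begin{proof}[Proof of Lemma~\ref{lem:lead}]
Given a flat bid $z$, sloped bids $y$ and a number $X$, form the \emph{padded profile} by adding a flat bid $2X$, another flat bid $X$ if $h=2$, and a sloped bid $X^2$ if there is a banner. By (G2), its pattern does not depend on which advertisers place these bids.

For large $X$, a sloped bid of $X^2$ wins the banner against any bids of at most $2X$. Otherwise (G3) would give $(B-1)X^2\le2LBX$. Together with (F1), this shows that whenever $X$ is sufficiently large relative to $z$ and $y$, the padded profile has a standard outcome with the added bidders above the ordinary slots.

Now take any standard outcome with ordinary bids $(z,y)$, and any $X$ sufficiently large relative to all its bids. We raise the upper bids in three stages, skipping those that do not apply.
\begin{enumerate}[itemsep=0pt]
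\item Raise the banner holder's bid to $X^2$. She keeps the banner, now and in the next two stages.
\item Raise the first premium holder's bid to $2X$. She cannot move up, so by monotonicity she stays.
\item Raise the second premium holder's bid to $X$. By (G2) she remains below the flat bidder who bids $2X$, so she also stays.
\end{enumerate}
By non-bossiness the assignment never changes. So the outcome has the same pattern as the padded profile, for all sufficiently large $X$.

Applied to a padded profile itself, this argument shows that the padded pattern is eventually constant in $X$. Say that $z$ \emph{leads} $y$ if the first ordinary slot is flat in that eventual pattern. The first assertion of the lemma follows. For (a)--(c) we work in padded profiles, with one $X$ that is large enough for all the bids involved.

(a) If $z$ leads $y$, the sloped bidder with bid $y_1$ would gain at least $\eta$ in rate from the first ordinary slot. So (G3) gives $\eta y_1\le Lz$.

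(b) If $z$ does not lead $y$, the challenger would gain at least $\kappa$ in rate from the first ordinary slot. So (G3) gives $\kappa z\le Ly_1$.

(c) Start from the padded profile for $z$ and $(y_1,y_2,y_3)$. By (G2), the challenger is followed by sloped bidders with bids $y_1,y_2,y_3$, in this order. Withdraw the last of them; by (G1), nobody moves. Lower the bid of the new last bidder from $y_2$ to $y_2'$, and then raise $z$ to $z'$. By monotonicity neither bidder changes slot, so by non-bossiness nobody does. Thus $z'$ leads $(y_1,y_2')$.

Suppose $z'$ does not lead $(y_1',y_2')$. In that profile the first ordinary slot is held by a sloped bidder, whose bid is $y_1'$ by (G2). She keeps the slot when her bid is raised to $y_1$. Then $z'$ does not lead $(y_1,y_2')$, a contradiction.

(d) By non-bossiness, any bid $z'$ that gives the challenger the same slot gives the same standard assignment. Hence $z'$ leads $y$. Her price is the infimum of such bids.
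\end{proof}

\end{document}
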